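# Power-Delay Tradeoff of Backpressure Without a Frame Clock: A Cube Law for Periodic Bursts over OFDM Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backpressure controller observes the queue state information (QSI) and the channel state information at the transmitter (CSIT), but not the time. We determine what this omission costs. The setting is an OFDM link with equal bursts every $n$ slots, i.i.d. fading with a continuous density, a fixed packet error rate, and circuit power. Let the average delay exceed half a frame by at most $w\ge0$ slots, and consider the power needed beyond the minimum for stability. For large $n$, uniformly in $w$, the least excess power is $\Theta(1/(n+w^2))$ over all causal policies. Over stationary policies whose mean service increases with the backlog, it is $\Theta((n+w)/(n^{3/5}+w)^3)$. This class contains backpressure with every increasing convex Lyapunov function. Thus the Berry–Gallager square law becomes a cube law for $n^{3/5}\le w\le n$, and the excess at half a frame is $\Theta(n^{-4/5})$. Arbitrary stationary policies with real-valued rates do better, because they can keep time in the digits of the backlog. Their excess at half a frame is $\Theta(1/n)$ if there are neither packet errors nor circuit power. Otherwise it is asymptotic to an explicit constant times $(\log n)/n$.

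## I. Introduction

Much delay-sensitive traffic is periodic, and the channel often changes many times between two bursts. In [1], Lau and Koh modeled this situation for an OFDM link with imperfect CSIT and circuit power. They analyzed the dynamic backpressure (DBP) algorithm through a fluid model, the *virtual continuous time system* (VCTS). Their bursts arrive once per frame, while their policies map only the QSI and the CSIT to a rate. Such a policy cannot tell whether a short queue is about to be refilled. We ask how much power this costs, and whether a better Lyapunov function can recover it.

The known tradeoff laws do not settle this question. For a fixed arrival process, Berry and Gallager [2] showed that the excess power at a large delay $D$ is $\Omega(1/D^2)$. Neely [3] attained this order up to logarithmic factors with an exponential Lyapunov function. Analogous laws without logarithms are known for Markovian queues with controlled arrivals [4], [5]. In [6], Vineeth and Mukherji derived lower bounds for monotone stationary policies, a class motivated by the structure of optimal policies under i.i.d. arrivals. However, these works do not treat a long frame whose phase is hidden from the controller. Deadline schedulers such as [7] assume that the remaining time is known. Memoryless control of a partially observed system is known to be suboptimal in general [8], but that fact does not quantify the loss here.

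There are three technical obstacles.

- **The Fluid Model Hides the Loss:** In the VCTS, a constant water level empties each burst exactly when the next one arrives. It attains the minimum power at a delay of half a frame. The loss therefore lies entirely in fluctuations that the VCTS averages out.
- **The Backlog Is an Approximate Clock:** The queue decreases almost linearly during a frame. A converse must show that the remaining uncertainty is expensive, without knowing the steady state distribution.
- **The Backlog Is Also a Memory:** A stationary policy can store any amount of information in the low-order digits of the queue. A converse for all stationary policies must allow for this.

We compare two independent copies of the queue and show that, under a monotone policy, the difference of their mean services telescopes over a frame. This gives the cube law, and we construct a backpressure policy that attains it. For arbitrary stationary policies, we use the fact that a failed or silent slot leaves no trace in the queue. This gives a safety stock of order $\sqrt{n\log n}$ with an exact constant. To our knowledge, both laws are new. Table I lists the results at half a frame.

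**Table I. Least excess power at a delay of half a frame**

| Policy class | No packet errors and no circuit power | Otherwise |
|---|---|---|
| All causal policies | $\Theta(1/n)$ | $\Theta(1/n)$ |
| Stationary | $\Theta(1/n)$ | $(6\kappa v+o(1))(\log n)/n$ |
| Monotone stationary | $\Theta(n^{-4/5})$ | $\Theta(n^{-4/5})$ |

The constants $\kappa$ and $v$ are defined in (3).

## II. System Model

We use the model of [1] with deterministic arrivals, in normalized units.

### A. Channel and Imperfect CSIT Model

In slot $k$ the transmitter observes the CSIT $\widehat{\mathbf H}_k$ and sets its power to meet a fixed conditional packet error rate (PER) $\varepsilon\in[0,1)$. The physical layer is summarized by an effective gain $f_k=f(\widehat{\mathbf H}_k)>0$, whose law depends on $\varepsilon$ and on the CSIT quality. The success indicator $I_k$ has mean $q=1-\varepsilon$ and is fed back at the end of the slot.

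**Assumption 1 (Fading).** The pairs $(\widehat{\mathbf H}_k,I_k)$ are i.i.d., and $I_k$ is independent of $\widehat{\mathbf H}_k$. The gain $f$ has a finite mean and a continuous density $\varphi$ on $(0,\infty)$. If $\varepsilon=0$, then $\Pr(f<x)>0$ for every $x>0$.

This covers Gamma distributed gains under perfect CSIT. It also covers the noncentral chi-square quantile of [1, Lemma 1] with at least two taps and a nondegenerate estimate. That quantile is a smooth function, with positive derivative and linear growth, of a Gamma variable whose density vanishes at zero.

### B. Bursty Source, Queue Dynamics and Policies

A frame consists of $n=T/\Delta t$ slots. The average load is $b>0$ nats per channel use. We measure data in units of the average arrival per slot, so a burst of $n$ units arrives at the start of each frame. The transmitter chooses a rate $r_k\in[0,U_k]$ and delivers $S_k=I_kr_k$. Hence
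$$U_{k+1}=U_k-S_k+n\,\mathbf 1\{n\text{ divides }k+1\}.$$
The initial backlog $U_0\ge n$ is deterministic and may be chosen with the policy.

**Definition 1 (Policy Classes).** A *causal* policy may use the slot index, the past and the current CSIT. A *stationary* policy is a Borel map $r_k=\Omega(U_k,\widehat{\mathbf H}_k)$, as in [1, Definition 1]. Both may use independent randomization in each slot. A stationary policy is *monotone* if its mean service at backlog $u$ is nondecreasing in $u$.

### C. Power Consumption Model

The power consumed in a slot is
$$g(r,f)=\frac{e^{br}-1}{f}+P_{cct}\mathbf 1\{r>0\},\qquad P_{cct}\ge0 .$$
For a per-slot quantity, let $\langle A\rangle=\limsup_{J\to\infty}(Jn)^{-1}\sum_{k<Jn}\mathbb EA_k$. For a per-frame quantity, the same symbol denotes the average over frames. The average power is $\langle g\rangle$, and by Little's law the average delay is $\langle U\rangle$ slots. Serving exactly one unit per slot gives delay $(n+1)/2$, which we call *half a frame*.

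The link parameters $b,\varepsilon,P_{cct},\varphi$ stay fixed as $n\to\infty$. This is the limit $\Delta t\to0$ behind the VCTS. Positive constants $c,C$ may depend on these and other fixed parameters, but never on $n$ or $w$. We write $x^\pm=\max(\pm x,0)$.

## III. Generalized Backpressure Power Control

### A. Preliminaries on the Single-Slot Problem

For a water level $\theta>0$, the function $g(r,f)-\theta br$ is minimized by
$$r_\theta(f)=b^{-1}\log(\theta f)\,\mathbf 1\{f>t(\theta)\},\tag{1}$$
where $t(\theta)\ge1/\theta$ solves $\theta\log(\theta t)-\theta+1/t=P_{cct}$. Let $\mu(\theta)=q\,\mathbb Er_\theta(f)$ be the goodput. Define
$$\mathsf P(\mu(\theta))=\mathbb Eg(r_\theta(f),f),\qquad \psi(\delta)=\mathsf P(1+\delta)-\mathsf P(1)-\mathsf P'(1)\delta .\tag{2}$$
Let $\theta^*$ solve $\mu(\theta^*)=1$, and put $r^*=r_{\theta^*}$ and $P_{\min}=\mathsf P(1)$. Finally, set
$$\kappa=\mathsf P''(1)=\frac{b}{q\mu'(\theta^*)},\qquad h=\varepsilon+q\Pr(f\le t(\theta^*))\,\mathbf 1\{P_{cct}>0\},\qquad v=\frac h{1-h}.\tag{3}$$
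We call $h$ the *stall probability*. By Assumption 1, it vanishes exactly when $\varepsilon=P_{cct}=0$.

A *rule* is a possibly randomized rate $r$, jointly distributed with $f$ and independent of $I$. Its service is $S=Ir$, its *surplus* is $\delta=\mathbb ES-1$, and its *regret* is $\Gamma=\mathbb Eg(r,f)-P_{\min}-\mathsf P'(1)\delta$.

**Lemma 1 (Single-Slot Regret).** The function $\mathsf P$ is well defined and $C^2$ on $(0,\infty)$, with $\mathsf P''>0$. The following hold for every rule.

1. $\Gamma\ge\psi(\delta)\ge c\delta^2$.
2. $\mathbb ES^2\le C(1+\mathbb Eg)$.
3. For each $s>0$, $\Pr(|r-r^*(f)|>s)\le s+C_s\Gamma$.
4. For each $h'<h$, there is a $\Gamma_0>0$, independent of the rule, such that $\Gamma\le\Gamma_0$ implies $\Pr(S=0)\ge h'$.

*Proof:* See Appendix A. ∎

### B. Backpressure with an Arbitrary Lyapunov Function

For an increasing convex Lyapunov function $L$, backpressure maximizes $qL'(u)r-Vg(r,f)$ and truncates the result to the backlog. This gives
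$$r=\min\{u,\ r_{\theta(u)}(f)\},\qquad \theta(u)=qL'(u)/(bV).\tag{4}$$
Every positive nondecreasing water level $\theta(\cdot)$ arises in this way, and every policy (4) is monotone. The DBP and CSIT-only policies of [1] are also monotone.

## IV. Delay-Power Tradeoff With and Without a Clock

Let $\mathcal E_{\rm all}(n,w)$ be the infimum of $\langle g\rangle-P_{\min}$ over causal policies with
$$\langle U\rangle\le (n+1)/2+w .$$
Define $\mathcal E_{\rm stat}$ and $\mathcal E_{\rm mon}$ in the same way for stationary and monotone policies. Assumption 1 is in force throughout.

### A. Policies With a Clock

The benchmark is a square law that is uniform in the frame length.

**Theorem 1 (Causal Policies).** For all sufficiently large $n$, uniformly in $w\ge0$,
$$\mathcal E_{\rm all}(n,w)=\Theta\Big(\frac1{n+w^2}\Big).$$

*Proof:* See Appendices B and F. ∎

### B. Monotone Stationary Policies

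**Theorem 2 (Cube Law).** For all sufficiently large $n$, uniformly in $w\ge0$,
$$\mathcal E_{\rm mon}(n,w)=\Theta\Big(\frac{n+w}{(n^{3/5}+w)^3}\Big)=\begin{cases}\Theta(n^{-4/5}),&0\le w\le n^{3/5},\\ \Theta(n/w^3),&n^{3/5}\le w\le n,\\ \Theta(1/w^2),&w\ge n.\end{cases}$$
This order is attained by a backpressure policy of the form (4).

*Proof:* See Appendices B and E. ∎

### C. Arbitrary Stationary Policies

**Theorem 3 (Keeping Time in the Queue).**

(a) If $\varepsilon=P_{cct}=0$, then $\mathcal E_{\rm stat}(n,w)=\Theta(1/(n+w^2))$ for large $n$, uniformly in $w\ge0$.

(b) Otherwise $v>0$, and for each fixed $x\in[0,\sqrt v)$,
$$\lim_{n\to\infty}\frac n{\log n}\,\mathcal E_{\rm stat}\big(n,x\sqrt{n\log n}\big)=6\kappa(\sqrt v-x)^2 .$$
For each fixed $x>\sqrt v$, we have $\mathcal E_{\rm stat}(n,w)=\Theta(1/w^2)$ for large $n$, uniformly in $w\ge x\sqrt{n\log n}$.

*Proof:* See Appendices C and F. The lower bounds in the two $\Theta$ statements follow from Theorem 1. ∎

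**Remark 1 (Interpretation of Results).**

- **Origin of the exponents:** Two queues that differ by $W$ pass through the same levels, except during about $W$ slots per frame. A monotone policy must do all its correcting in those slots, which raises the cost from $1/W^2$ to $n/W^3$. Serving faster early in the frame removes a delay $W$ at cost $(W/n)^2$. The two costs balance at $W=n^{3/5}$.
- **Effect of CSIT quality:** A counter stored in the queue misses every failed slot. The resulting timing error has variance about $vn$, and it forces a safety stock of about $\sqrt{vn\log n}$.
- **Effect of $P_{cct}$:** Without circuit power, a negligible packet can mark a slot in a deep fade. With any positive circuit power, this is too expensive. Silent slots then act like packet errors, even under perfect CSIT.

## V. Discussion

No increasing convex Lyapunov function makes backpressure order-optimal in excess power when $w=o(n)$. The ratio $\mathcal E_{\rm mon}/\mathcal E_{\rm all}$ has order $n^{1/5}$ at $w=0$ and order $n^{2/5}$ at $w=n^{3/5}$. To reach an excess of order $1/n$, which a clocked policy attains at $w=0$, a monotone policy needs $w$ of order $n^{2/3}$.

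For a fixed DBP policy over one period, [1, Theorem 1] gives a fluid approximation error of $O(\Delta t)$. The optimal tradeoff can converge more slowly. At half a frame, its distance from the fluid value is $\Theta(\Delta t^{4/5})$ for monotone policies. For stationary policies on a link with $h>0$, it is $\Theta(\Delta t\log(1/\Delta t))$.

The stationary policies attaining Theorem 3 use rates of unlimited precision. Their role is to show that the converse is exact. A practical transmitter should count slots instead, as does the policy constructed for Theorem 1.

## VI. Conclusion

For equal periodic bursts and a fixed PER, we have quantified the cost of controlling an OFDM link from the QSI and the CSIT alone. Monotone policies obey a cube law over a wide range of delays. At half a frame, arbitrary stationary policies lose a logarithmic factor exactly when the link has packet errors or circuit power. We have not determined the constants in Theorems 1 and 2, or the order at $x=\sqrt v$ in Theorem 3.

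## Appendix A: Proof of Lemma 1

The threshold $t(\theta)$ is $C^1$ and decreasing. It equals $1/\theta$ if $P_{cct}=0$, and the implicit function theorem applies otherwise. Hence
$$\mu'(\theta)=\frac qb\Big[\frac{\Pr(f>t)}\theta+|t'|\log(\theta t)\varphi(t)\Big].$$
This is continuous, and positive wherever $\mu>0$. Also $\mu(0+)=0$ and $\mu(\infty)=\infty$.

By (1), a rule with $\mathbb ES=x'$ satisfies $\mathbb Eg\ge\mathsf P(x)+(b\theta/q)(x'-x)$, where $x=\mu(\theta)$. So $\mathsf P(x)$ is the least power at goodput $x$, it is convex, and $\mathsf P'(x)=(b/q)\mu^{-1}(x)$. This proves the smoothness claim and $\Gamma\ge\psi(\delta)$.

We have $br\le\log(1+fg)\le\log(1+f)+\sqrt g$, which gives item 2. The bound $\psi(\delta)\ge c\delta^2$ holds near zero by Taylor's theorem, on bounded sets by strict convexity, and for large $\delta$ by item 2.

Finally, $\Gamma=\mathbb E\gamma(r,f)$, where $\gamma(r,f)\ge0$ is $g(r,f)-\theta^*br$ minus its minimum over $r$. For $f\ne t(\theta^*)$, the function $\gamma(\cdot,f)$ is lower semicontinuous and coercive, and it vanishes only at $r^*(f)$. Thus $\inf_{|r-r^*(f)|\ge s}\gamma(r,f)>0$ almost surely. This infimum exceeds some $1/C_s$ outside an event of probability $s$, and Markov's inequality gives item 3.

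Item 4 is immediate if $P_{cct}=0$. If $P_{cct}>0$, then $\inf_{r>0}\gamma(r,f)>0$ for $f<t(\theta^*)$. The same argument shows that $\Pr(r>0,\ f<t(\theta^*))\to0$ uniformly as $\Gamma\to0$. ∎

## Appendix B: Lower Bounds in Theorems 1 and 2

Fix a causal policy that meets the delay constraint and has finite power $P_{\min}+\mathcal E$. In Appendices B and C, averages are taken along a subsequence on which all the averages used converge. Let $\delta_k$ and $\Gamma_k$ be the surplus and regret of slot $k$, conditioned on the history before $\widehat{\mathbf H}_k$ is revealed.

**Step 1: Accounting.** Number the slots of a frame by $j=0,\dots,n-1$. Let $Y$ be the leftover from the previous frame, and set $X_j=U_j-(n-j)$. Then $\langle X\rangle\le w$ and
$$X_j=Y-\sum_{i<j}\delta_i+M_j,\qquad M_j=\sum_{i<j}(1+\delta_i-S_i),\tag{5}$$
where $M_j$ is a martingale.

The leftovers satisfy $Y_{m+1}\le Y_m+n$ and $\sum_{m\le J}\mathbb EY_m=O(J)$. Hence $\mathbb EY_J=O(\sqrt J)$ as $J\to\infty$. It follows that $\langle\delta\rangle=0$ and $\langle\Gamma\rangle\le\mathcal E$.

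Let $\bar\delta_j$ be the average over frames of $\mathbb E\delta_j$, and put
$$a_j=\frac{n-1-2j}{2n},\qquad\text{so that}\quad\sum_ja_j^2\le \frac n{12}.$$
Average (5) over $j$ and use $\sum_j\bar\delta_j=0$. With Lemma 1 and Jensen's inequality, this gives
$$\langle Y\rangle\le w+\sum_ja_j\bar\delta_j,\qquad\sum_j\psi(\bar\delta_j)\le n\mathcal E,\qquad\langle\delta^2\rangle\le C\mathcal E.\tag{6}$$

We may assume that $\mathcal E$ is below a small constant, since both lower bounds are trivial otherwise. Then $\langle S^2\rangle\le C$ by Lemma 1. Put $X^*=\max_j|X_j|$. From (5), (6), Cauchy–Schwarz and Doob's inequality,
$$\langle X^*\rangle\le C\ell,\qquad \ell:=w+\sqrt n+n\sqrt{\mathcal E}.\tag{7}$$

**Step 2: Two copies.** Run an independent copy of the system, marked by $\dagger$. The difference $\Xi_k=U_k-U_k^\dagger$ is unaffected by arrivals. By (7), there is an $L=C\ell\ge1$ with $\langle\mathbf 1\{|\Xi|\le L\}\rangle\ge1/2$.

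Let $S_k^*=I_kr^*(f_k)$. This variable is nondegenerate and independent of the past. Fix $s\in(0,1)$ with $\Pr(|S^*-S^{*\dagger}|\ge3s)\ge8s$. For small $\mathcal E$, item 3 of Lemma 1 gives
$$\big\langle\mathbf 1\{|\Xi|\le L,\ |S-S^\dagger|\ge s\}\big\rangle\ge4s-2(s+C_s\mathcal E)\ge s .$$

The function $\phi(z)=\sqrt{L^2+z^2}$ is convex, with $|\phi'|\le1$ and $\phi''\ge1/(12L)$ on $[-2L,2L]$. Therefore
$$\mathbb E\phi(\Xi_{k+1})-\mathbb E\phi(\Xi_k)\ge-\mathbb E|\delta_k-\delta_k^\dagger|+\frac{s^2}{24L}\Pr\big(|\Xi_k|\le L,\ |S_k-S_k^\dagger|\ge s\big).$$
The left side averages to zero, because $\mathbb EY_J=o(J)$. Hence
$$\langle|\delta-\delta^\dagger|\rangle\ge c/\ell.\tag{8}$$
By (6), this implies $\mathcal E(w^2+n+n^2\mathcal E)\ge c$. So $\mathcal E\ge c/(n+w^2)$, which is the lower bound in Theorem 1.

**Step 3: Telescoping.** Suppose now that the policy is monotone, so that $\delta_j=\delta(U_j)$ with $\delta(\cdot)$ nondecreasing. In each frame let $\nu=\min\{n,\lceil X^*+X^{*\dagger}\rceil\}$. For $j+\nu<n$,
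$$U^\dagger_{j+\nu}\le n-j-\nu+X^{*\dagger}\le U_j .$$
The same holds with the copies exchanged, and each queue is nonincreasing within a frame. Thus $\max(U_{j+\nu},U^\dagger_{j+\nu})\le\min(U_j,U_j^\dagger)$.

Let $\delta_j^\vee$ and $\delta_j^\wedge$ be the larger and the smaller of $\delta_j,\delta_j^\dagger$. Monotonicity gives $\delta^\vee_{j+\nu}\le\delta_j^\wedge$, and so
$$\sum_{j<n}|\delta_j-\delta_j^\dagger|\le\sum_{j<\nu}\delta_j^\vee-\sum_{j\ge n-\nu}\delta_j^\wedge\le2\sqrt\nu\,\Big(\sum_{j<n}\big(\delta_j^2+\delta_j^{\dagger2}\big)\Big)^{1/2}.$$
Average over frames and apply Cauchy–Schwarz. By (6)–(8), $n/\ell\le C\sqrt{\ell\,n\mathcal E}$. That is, $\mathcal E\ell^3\ge cn$.

By the definition of $\ell$, either $\mathcal E(w+\sqrt n)^3\ge cn$ or $\mathcal E^{5/2}n^3\ge cn$. In both cases $\mathcal E\ge cn/(n^{3/5}+w)^3$. Step 2 also gives $\mathcal E\ge cw/(n^{3/5}+w)^3$. Together these prove the lower bound in Theorem 2. ∎

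## Appendix C: Lower Bound in Theorem 3(b)

Put $\lambda=\sqrt{n\log n}$ and $w=x\lambda$ with $x<\sqrt v$. Consider a sequence of stationary policies. We may assume $\mathcal E\le6\kappa v(\log n)/n$.

**Step 1: Extracting an independent clock.** Fix $h'\in(0,h)$ and a small $\zeta>0$, and put $p=1-h'$. Let $Q(u,\cdot)$ be the law of $u-S$ at backlog $u$. Call $u$ *good* if the rule used at $u$ has regret at most $\Gamma_0$, and *bad* otherwise. By Lemma 1, we can fix $\Gamma_0$ so that every good state has $Q(u,\{u\})\ge h'$ and surplus at least $-\zeta$.

At good states, write $Q(u,\cdot)=h'\mathbf 1_u+pQ'(u,\cdot)$, where $\mathbf 1_u$ is the unit mass at $u$. At bad states, put $Q'=Q$. Let $V_0,V_1,\dots$ be a $Q'$-chain started at the initial backlog of the frame. It is nonnegative and nonincreasing. Its mean decrement at a good state is at least $(1-\zeta)/p$.

Toss $n$ independent coins with success probability $p$, independently of $V$. Let $N$ be the number of successes. Set $\nu_0=0$. Put $\nu_{j+1}=\nu_j+1$ if coin $j$ succeeds or $V_{\nu_j}$ is bad, and $\nu_{j+1}=\nu_j$ otherwise. Then $(V_{\nu_j})$ has the law of the queue during the frame, and $Y_{\rm next}=V_{\nu_n}$.

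Let $\beta$ be the number of slots spent at bad states. Then
$$N\le\nu_n\le N+\beta,\qquad\langle\beta\rangle\le n\mathcal E/\Gamma_0=O(\log n).$$

**Step 2: The safety stock.** Let
$$i_1=\lceil pn+\zeta\lambda\rceil,\qquad i_2=\lfloor pn+(1-\zeta)\sqrt{ph'}\,\lambda\rfloor,$$
with $\zeta$ small enough that $i_1<i_2$ for large $n$. The moderate deviation estimate for the binomial law [9, Sec. VII.6] states that $\Pr(N\ge pn+z\sqrt{nph'})=e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z=o(n^{1/6})$. Hence
$$\Pr(N\ge i_2)=n^{-(1-\zeta)^2/2+o(1)}.$$

Let $\beta'$ be the number of indices $i<i_2$ for which $V_i$ is bad. On $\{N\ge i_2\}$ we have $\beta\ge\beta'$. Since $N$ is independent of $V$,
$$\langle\beta'\rangle\le\langle\beta\rangle/\Pr(N\ge i_2)=o(\sqrt n).$$

The event $F=\{\nu_n\le i_1\}$ is determined by the coins and $V_0,\dots,V_{i_1}$. Chebyshev's inequality for $N$ and Markov's inequality for $\beta$ give $\langle\mathbf 1_F\rangle\to1$. On $F$ we have $Y_{\rm next}\ge V_{i_1}-V_{i_2}$. Summing the conditional mean decrements of $V$ yields
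$$\mathbb EY_{\rm next}\ge\frac{1-\zeta}p\big[(i_2-i_1)\Pr(F)-\mathbb E\beta'\big].$$
Average over frames, and let $n\to\infty$, then $\zeta\to0$ and $h'\to h$. This gives $\langle Y\rangle\ge(\sqrt v-o(1))\lambda$.

**Step 3: The cost of the stock.** Since $\psi(\delta)\ge c\delta^2$ and $\psi(\delta)\sim\kappa\delta^2/2$ at zero,
$$\sup_\delta\,[y\delta-\psi(\delta)]=(1+o(1))\frac{y^2}{2\kappa}\qquad(y\to0).$$
Apply this with $y=sa_j$, where $s=12\kappa(\sqrt v-x)\lambda/n\to0$. By (6),
$$n\mathcal E\ge s(\langle Y\rangle-w)-(1+o(1))\frac{ns^2}{24\kappa}\ge(6\kappa-o(1))(\sqrt v-x)^2\log n .\qquad∎$$

## Appendix D: Two Tools for the Upper Bounds

The first tool is a discrete form of the familiar Bessel-type repulsion from a boundary. From here on, expectations and norms of one-step quantities are conditioned on the past.

**Lemma 2 (Barrier).** For each $C_0$ there is a $K=K(C_0)\ge1$ with the following property. Let $0<\alpha\le1/2$, $Z_0=0$ and $Z_{m+1}=G_m^+$, where
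$$(1-\alpha^2)Z_m+A_m\le G_m\le Z_m+A'_m,$$
$$\mathbb EA_m\ge\frac K{Z_m+K}-2\alpha,\quad\|A_m\|_5\le C_0,\quad\mathbb EA_m'\le\frac{C_1}{1+Z_m}-\frac\alpha2,\quad\|A_m'\|_2\le C_1 .$$
Then, with $C=C(C_0,C_1)$,
$$\langle Z\rangle\le C/\alpha,\qquad\langle(1+Z)^{-2}\rangle\le C\alpha^2,\qquad\langle(1+Z)^{-3}\rangle+\langle G^-\rangle+\langle(G^-)^2\rangle\le C\alpha^3 .$$

*Proof:* We have $\mathbb EZ_{m+1}^2\le\mathbb E(Z_m+A_m')^2\le Z_m^2-\alpha Z_m+2C_1+C_1^2$. This gives the first bound.

Put $x=Z_m+K$ and $y=x-\alpha^2Z_m\in[(1-\alpha^2)x,x]$. Considering the cases $A\ge-y/2$ and $A<-y/2$ separately gives
$$\frac1{Z_{m+1}+K}\le\frac1{\max(y+A,1)}\le\frac1y-\frac A{y^2}+\frac{2A^2+8|A|^3}{y^3}.$$
With $C'=2C_0^2+8C_0^3$, it follows that
$$\mathbb E\frac1{Z_{m+1}+K}-\frac1x\le\frac{2\alpha^2}x+\frac{4\alpha}{x^2}-\frac{K-3C'}{x^3}\le6\alpha^3-\frac{K-3C'-6}{x^3}.$$
Take $K=3C'+7$. Averaging gives $\langle(Z+K)^{-3}\rangle\le6\alpha^3$, and Hölder's inequality gives the second bound.

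Finally, $G^-\le|A|\mathbf 1\{|A|>3Z/4\}$. Hence $(G^-)^i\le|A|^i(1+2|A|)^3(1+Z)^{-3}$ for $i=1,2$, which completes the proof. ∎

The second tool describes one frame. Put $\sigma=\sqrt n$. Consider a buffer that is fed by the bursts and starts with no leftover. It is offered service $\hat S_j=1+d_j-\xi_j\ge0$, where the $\xi_j$ are martingale differences with $\|\xi_j\|_5\le C$. We take
$$d_j=\tau(U_j)+\frac\alpha\sigma-\pi_j,\qquad\tau(u)=\eta\min\Big\{\frac{u-(n+1)/2}n,\,1\Big\}.\tag{9}$$
The *tilt* $\tau$, of size $\eta\ge0$, reduces the delay. The *brake* $\pi_j\ge0$ is predictable and keeps the buffer from emptying.

Fix a stock level $y_0\ge0$. Write
$$\Pi_j=\sum_{i<j}\pi_i,\quad\Pi=\Pi_n,\quad M_j=\sum_{i<j}\xi_i,\quad M^*=\max_{j\le n}|M_j|,\quad\rho=\eta(\eta n+\sigma+M^*+y_0).$$
Burkholder's inequality gives $\|M^*\|_5\le C\sigma$. We will always choose parameters with
$$0<\alpha\le1/2,\qquad\eta\le\alpha^2,\qquad\|\rho\|_5\le\sigma\alpha/2.\tag{10}$$

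Let $\hat X_j=Y+j-\sum_{i<j}\hat S_i$. Then $U_j=(n-j+\hat X_j)^+$ for $j<n$, and $Y_{\rm next}=\hat X_n^+$. The service left unused in the frame is $\hat X_n^-$. Offered service is either delivered or unused, so
$$\langle d\rangle\le\langle\hat X_n^-\rangle/n.\tag{11}$$

Since $|\tau|\le\eta$, we have $-\eta n-\sigma-M^*\le\hat X_i\le Y+\Pi_i+\eta n+M^*$. The function $\tau$ is nondecreasing and $(\eta/n)$-Lipschitz, and $U_i-(n-i)$ lies between $0$ and $\hat X_i$. Moreover, $\tau(n-i)=\eta a_i$, with partial sums
$$B_j:=\sum_{i<j}\eta a_i=\frac{\eta j(n-j)}{2n}.$$
Replacing $\tau(U_i)$ by $\tau(n-i)$ and bounding the error therefore gives
$$(1-\eta)(Y+\Pi_j)+\eta y_0-\rho\ \le\ \hat X_j+B_j+\frac{j\alpha}\sigma-M_j\ \le\ Y+\Pi_j+\rho.\tag{12}$$

Put $Z=(Y-y_0)^+/\sigma$ and $G=(\hat X_n-y_0)/\sigma$, so that $Z_{\rm next}=G^+$. At $j=n$, (12) reads
$$(1-\eta)\frac{Y+\Pi-y_0}\sigma+N_{\rm lo}\le G\le\frac{Y+\Pi-y_0}\sigma+N_{\rm up},\tag{13}$$
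where $N_{\rm lo}=(M_n-\rho)/\sigma-\alpha$ and $N_{\rm up}=(M_n+\rho)/\sigma-\alpha$. By (10), both have bounded fifth moments, $\mathbb EN_{\rm lo}\ge-2\alpha$, and $\mathbb EN_{\rm up}\le-\alpha/2$.

Since $B_j\le n-j$, (12) also gives $U_j-(n-j)\le Y+\Pi+M^*+\rho-B_j$. The mean of $B_j$ over a frame is $\eta(n^2-1)/(12n)$. Hence
$$\langle U\rangle-(n+1)/2\le\langle Y+\Pi\rangle+C\sigma-\eta n/12.\tag{14}$$

## Appendix E: Upper Bound in Theorem 2

Take $y_0=0$ and $\pi_j=\pi(U_j)$, where
$$\pi(u)=\frac{\Lambda^2(n+u)}{8(u+\Lambda\sigma)^2}$$
and $\Lambda$ is a constant fixed below. For large $n$, $\pi$ is decreasing and at most $1/8$. So (9) defines a nondecreasing function $d(u)$ with $|d|\le1/2$.

Use the policy (4) with $\theta(u)=\mu^{-1}(1+d(u))$. The offered service is $\hat S_j=I_jr_{\theta(U_j)}(f_j)$. Its fifth moment is bounded independently of $\Lambda$.

**Step 1: The brake is strong enough.** Fix $C_2$, independent of $\Lambda$, so that $F=\{M^*+\rho\le C_2\sigma\}$ has probability at least $1/2$. Put
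$$A=\frac{2K}{Z+K}\mathbf 1_F+N_{\rm lo}.$$
Then $\|A\|_5\le C_0$, with $C_0$ independent of $K$ and $\Lambda$. Take $K=K(C_0)$ and $\Lambda=\max\{192,\,8\sqrt K,\,C_2+4\}$.

We claim that $\Pi\ge4K\sigma/(Z+K)$ on $F$. This is clear if $\Pi\ge4\sigma$. Otherwise (12) gives $U_j\le i+Y+\Lambda\sigma$, where $i=n-j$. With $y=Y+2\Lambda\sigma$,
$$\Pi\ge\frac{\Lambda^2(n+1+y)}{16}\sum_{i=1}^n\frac1{(i+y)^2}\ge\frac{\Lambda^2n}{16(y+1)}\ge\frac{\Lambda^2\sigma}{16(Z+3\Lambda)}\ge\frac{4K\sigma}{Z+K}.$$
Thus (13) gives $G\ge(1-\alpha^2)Z+A$, and $\mathbb EA\ge K/(Z+K)-2\alpha$.

**Step 2: The brake is not too strong.** Let $R=1+(M^*+\rho)/\sigma$, so that $\|R\|_5\le C$. By (12), $U_j\ge(i+Y)/2-R\sigma$. Hence $i+Y+\sigma\le3R(U_j+\sigma)$, and
$$\pi_j\le CR^2\Big[\frac n{(i+Y+\sigma)^2}+\frac1{Y+\sigma}\Big].$$
Summing over the frame gives
$$\frac\Pi\sigma\le\frac{CR^2}{1+Z},\qquad\frac1n\sum_j\pi_j^2\le CR^4\Big[\frac1{\sigma(1+Z)^3}+\frac1{n(1+Z)^2}\Big].\tag{15}$$
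So Lemma 2 applies with $A'=\Pi/\sigma+N_{\rm up}$.

**Step 3: Power and delay.** Truncation to the backlog only lowers the power. Therefore
$$\langle g\rangle-P_{\min}\le\mathsf P'(1)\langle d\rangle+C\langle d^2\rangle .$$
Put $W=\sigma/\alpha$, and note that $\hat X_n^-=\sigma G^-$. By (11), (14), (15) and Lemma 2,
$$\langle g\rangle-P_{\min}\le C\Big(\eta^2+\frac n{W^3}+\frac1{W^2}\Big),\qquad\langle U\rangle-\frac{n+1}2\le C_3W-\frac{\eta n}{12}.$$
The constants are uniform over parameters satisfying (10).

If $w\ge C_3n^{3/5}$, take $\eta=0$ and $W=w/C_3$. Otherwise take $W=n^{3/5}$ and $\eta=12C_3n^{-2/5}$. In the second case $\alpha=n^{-1/10}$ and $\|\rho\|_5=O(n^{1/5})=o(\sigma\alpha)$. In both cases (10) holds for large $n$, the delay constraint is met, and the power has the claimed order. ∎

## Appendix F: Upper Bounds in Theorems 1 and 3

We first build a controller with memory, and then store that memory in the queue.

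**Step 1: The controller.** It keeps two counters $U^{(1)},U^{(2)}$ and uses the water level $\theta_k=\mu^{-1}(1+d_k+e_k)$, with $d_k,e_k$ given below. It sends $\min\{U_k,r_{\theta_k}(f_k)\}$. Put $\hat S_k^{(2)}=I_kr_{\theta_k}(f_k)$. Define a *tick* indicator by
$$\chi_k=\begin{cases}1&\text{for Theorem 1},\\ I_k&\text{for Theorem 3 with }P_{cct}=0,\\ I_k\mathbf 1\{f_k>t(\theta_k)\}&\text{for Theorem 3 with }P_{cct}>0.\end{cases}$$
Let $p_k$ be the mean of $\chi_k$ given the past.

The first counter is a buffer as in Appendix D, and $Y,Z,G,\hat X$ now refer to it. It is offered $\hat S_k^{(1)}=(1+d_k)\chi_k/p_k$. Here $d_k$ is given by (9), evaluated at $U_k^{(1)}$, with
$$\pi_j=\frac1n\Big[(y_0-Y)^++\frac{2K\sigma}{Z+K}\Big].$$

The second counter starts at zero. With a small fixed $\zeta\in(0,1/4)$ and $W=\sigma/\alpha$, it follows
$$U_{k+1}^{(2)}=\big(U_k^{(2)}+\hat S_k^{(1)}-\hat S_k^{(2)}\big)^+,\qquad e_k=\zeta\Big(\frac1W-\frac{K'}{U_k^{(2)}/\zeta+K'}\Big).$$
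By induction, $U_k\le U_k^{(1)}+U_k^{(2)}$.

We will use $y_0=O(\lambda)$, where $\lambda=\sqrt{n\log n}$. We will take either $\eta=0$, or $\alpha=1/2$ and $\eta=O(\lambda/n)$. Then (10) holds for large $n$, and $d_k\to0$ uniformly. Also $|d_k+e_k|\le2\zeta$, so $p_k$ is bounded away from zero.

**Step 2: The two barriers.** For the first counter, $Y+\Pi-y_0=\sigma Z+2K\sigma/(Z+K)$. By (13), Lemma 2 applies with
$$A=\frac K{Z+K}+N_{\rm lo},\qquad A'=\frac{2K}{Z+K}+N_{\rm up},$$
and it determines $K$. Since $(y_0-Y_{\rm next})^+\le\sigma G^-$, we obtain $\langle\pi^2\rangle\le C/W^2$ and $\langle Y+\Pi\rangle\le y_0+CW$.

For the second counter, apply Lemma 2 slot by slot to $U^{(2)}/\zeta$. Use $1/W$ in place of $\alpha$, and $A=A'=(\hat S^{(1)}-\hat S^{(2)})/\zeta$. This determines $K'$ and gives $\langle U^{(2)}\rangle\le CW$ and $\langle e^2\rangle\le C/W^2$. The average $\langle e\rangle$ is at most the mean unused service of this counter, which is at most $C/W^3$.

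By (14),
$$\langle U\rangle-(n+1)/2\le y_0+C_4W-\eta n/12.\tag{16}$$

**Step 3: Unused service of the first counter.** For large $n$, (12) gives
$$\hat X_n\ge y_0+\sigma Z/2-\sigma-(1+\eta)M^* .$$
If $\chi_k\equiv1$, then $M^*=0$. In that case take $y_0=\sigma$, so that $\hat X_n^-=0$.

Otherwise fix $v'>v''>v$. Choose $\zeta$ so small that the bounded variables $\xi_k=(1+d_k)(1-\chi_k/p_k)$ have conditional variance at most $v''$ for large $n$. This is possible because $p_k$ is continuous in $\theta_k$ and equals $1-h$ at $\theta^*$. Take $y_0=\sqrt{v'}\lambda$ and $s=y_0/(v'n)$.

For small $|z|$ we have $\mathbb Ee^{z\xi_k}\le\exp(v''z^2/2+C|z|^3)$. Doob's $L^2$ inequality, applied to $e^{\pm s(1+\eta)M_j/2}$, then gives
$$\mathbb Ee^{s(1+\eta)M^*}\le n^{v''/(2v')+o(1)}.$$
Use $x^-\le e^{-sx}/s$, together with $sy_0=\log n$ and $s\sigma=\sqrt{(\log n)/v'}$. For large $n$,
$$\mathbb E\hat X_n^-\le n^{-1/2+v''/(2v')+o(1)}e^{-s\sigma Z/2}\le e^{-Z}.$$
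In both cases, (11) and Lemma 2 give $\langle d\rangle\le C/W^2$.

**Step 4: Choice of parameters.** The power is at most $\langle\mathsf P(1+d+e)\rangle$. By Taylor's theorem and Minkowski's inequality,
$$\langle\mathsf P(1+d+e)\rangle-P_{\min}\le\frac C{W^2}+\frac{\kappa+\omega(\zeta)}2\Big(\langle\tau^2\rangle^{1/2}+\frac CW\Big)^2,\tag{17}$$
where $\omega(\zeta)\to0$ as $\zeta\to0$.

If $w\ge y_0+2C_4\sigma$, take $\eta=0$ and $W=(w-y_0)/C_4$. By (16) and (17), the delay constraint holds and the excess is $O((w-y_0)^{-2})$.

Otherwise take $W=2\sigma$ and $\eta=12(y_0+2C_4\sigma-w)/n$. The delay constraint again follows from (16). With $X_j=U_j^{(1)}-(n-j)$,
$$\tau(U_j^{(1)})^2\le\eta^2a_j^2+2\eta^2|X_j|/n .$$
By (12), $\langle|X|\rangle=O(\lambda)$. Hence $\langle\tau^2\rangle\le(1+o(1))\eta^2/12$.

These two choices give the required bounds.

- If $\chi_k\equiv1$, the excess is $O(1/(n+w^2))$ for all $w\ge0$. This completes the proof of Theorem 1.
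- If $w=x\lambda$ with $x<\sqrt v$, the excess is at most $(6(\kappa+\omega(\zeta))+o(1))(\sqrt{v'}-x)^2(\log n)/n$. Let $n\to\infty$, then $\zeta\to0$ and $v'\to v$.
- If $w\ge x\lambda$ with $x>\sqrt v>0$, choose $v'<x^2$. The excess is $O(w^{-2})$.

**Step 5: Storing the memory in the queue.** It remains to make the controller stationary for Theorem 3. We use the digit device behind Conway's base-13 function. Signaling through a controlled state goes back to Witsenhausen [10].

Write $\tilde U$ for the backlog under the controller above. Its state is $\mathbf s=(\tilde U,U^{(1)},U^{(2)},Y)$. The state changes only at ticks and at arrivals, and an arrival maps it to $(\tilde U+n,\,U^{(1)}+n,\,U^{(2)},\,U^{(1)})$. The rate, and the state $\mathbf s_{\rm next}$ after a tick, are Borel functions of $(\mathbf s,f)$. Neither involves the slot index.

Fix a Borel identification of states with infinite binary strings. Say that a number *encodes* $\mathbf s$ if its decimal digits after the point consist of a finite prefix, a digit 2, and then the string of $\mathbf s$. Decoding is unique and Borel. Every open interval in $(0,\infty)$ contains a number encoding any given state. A Borel choice is obtained by using the first decimal interval, in a fixed enumeration, that lies inside it.

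Let $\beta_0=W^{-2}$. The stationary policy maintains two invariants:

- $U=\tilde U+\beta$ for some $0<\beta<\beta_0$.
- $U$ encodes the state just after the most recent tick, or the initial state if there has been no tick.

Choose $U_0\in(n,n+\beta_0)$ accordingly. Arrivals add the integer $n$, so they preserve the code. The number of arrivals since the code was written is $\lfloor(U-\tilde U_{\rm stored})/n\rfloor$. Hence $U$ determines the current state and $\beta$.

In a slot where success would be a tick, the policy selects $U_{\rm next}$ encoding $\mathbf s_{\rm next}$ with
$$\big(\beta-\beta_0\min(f,1)\big)^+<U_{\rm next}-\tilde U_{\rm next}<\beta,$$
and sends $r=U-U_{\rm next}$. In every other slot, and at backlogs that do not decode consistently, it sends nothing. Both invariants are preserved whether or not the packet succeeds.

A transmitted rate satisfies $0<r\le U$ and $r\le r_\theta(f)+\beta_0\min(f,1)$. Since $e^{br_\theta(f)}/f\le\max(\theta,1/f)$, the transmit power exceeds that of $r_\theta(f)$ by at most $C\beta_0$. If $P_{cct}>0$, the policy transmits only when $r_\theta(f)>0$, so its circuit power is already counted in (17). The delay increases by less than $\beta_0$.

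Thus (16) and (17) hold for this stationary policy with larger constants, and Step 4 gives the upper bounds in Theorem 3. ∎

## References

[1] V. K. N. Lau and C. H. Koh, "Tradeoff analysis of delay-power-CSIT quality of dynamic backpressure algorithm for energy efficient OFDM systems," arXiv:1204.6482, 2012.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 48(5):1135–1149, 2002.

[3] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 53(9):3095–3113, 2007.

[4] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Operations Research*, 66(2):409–425, 2018.

[5] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[6] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

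[7] J. Lee and N. Jindal, "Asymptotically optimal policies for hard-deadline scheduling over fading channels," arXiv:0906.5397, 2009.

[8] S. P. Singh, T. Jaakkola, and M. I. Jordan, "Learning without state-estimation in partially observable Markovian decision processes," in *Proc. ICML*, 1994.

[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[10] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 6(1):131–147, 1968.
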